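# Computational Efficiency via Fairness in Work-Conserving Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A weighted alpha-fair scheduler divides capacity among whichever nodes are active. Wang, Ye, Lin and Lui showed how to learn efficient weights online when all nodes always share one resource. We let the active nodes, the network and the convex losses change arbitrarily. The operator sees the current network but not the current loss, runs in polynomial time, and competes with the best fixed weights in $[1,\kappa]$.

Consider one link with $N\to\infty$ nodes and $N^\tau$ slots, where $\tau>1$ and $2\tau$ is not an integer. We achieve efficiency loss $O(\rho^{\lceil2\tau\rceil})$ per slot, where $\rho=\tanh(\ln\kappa/(2\alpha))$. Under the sparse noisy parity assumption, this is optimal up to a factor depending only on $\tau$.

Next consider networks with bounded route length, and with bounded oversubscription if $\alpha>1$. For every $0<\alpha<\infty$, any fixed positive loss per active node is attainable within polynomially many slots. If one-way functions exist, this fails for both max-weight and weighted max-min allocation.

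The main tool is a deterministic online predictor for rank-one tensors of any order $k\ge2$ and dimension $n$. It reaches any fixed average regret within $O(n^{k/2}\log n)$ adversarial rounds.

**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** Alpha-fair utility, online resource allocation, sleeping experts, tensor prediction

## 1 INTRODUCTION

### 1.1 Background and Motivation

*1.1.1 Fairness as a Control.* Weighted alpha-fairness [2] ranges from max-weight allocation ($\alpha=0$), through proportional fairness ($\alpha=1$), to max-min fairness ($\alpha=\infty$). Wang, Ye, Lin and Lui [1] proposed treating fairness as a means to efficiency, and asked how efficiency loss depends on the fairness level. In their model, weights are unrestricted and every node always competes for a single resource. The level $\alpha$ then acts as an inverse learning rate.

*1.1.2 Work-Conserving Allocation.* In a real switch, queues empty, routes move and capacities change. A fixed allocation wastes capacity under such changes, while fixed weights remain meaningful. The natural benchmark is therefore the best weight vector in hindsight, applied to the network present in each slot.

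This benchmark is not convex in the weights. With unbounded weights it also approximates every strict priority order, and competing efficiently with those is as hard as learning DNF formulas [6]. Fair schedulers, however, stay away from strict priorities. This suggests two questions.

**QUESTION 1.** *Does fairness allow a polynomial-time operator to approach the best work-conserving scheduler?*

**QUESTION 2.** *How does the loss of such an operator depend on the fairness level?*

### 1.2 Main Results and Key Contributions

Let $\mathcal E(\tau)$ be the least per-slot regret achievable in polynomial time over $N^\tau$ slots, as $N\to\infty$ (Definition 1).

- *A Tight Law on One Link.* Let $0<\alpha<\infty$, $\tau>1$, $2\tau\notin\mathbb Z$ and $m=\lceil2\tau\rceil$. Then
$$\frac{(\rho/e)^m}{2(m+1)}\le\mathcal E(\tau)\le4\rho^m,\qquad \rho=\tanh\frac{\ln\kappa}{2\alpha}.\tag{1}$$
The upper bound is unconditional and uses weights in $[1,\kappa]$. The lower bound assumes hardness of sparse noisy parity.
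- *An Approximation Scheme for Networks.* Suppose route lengths are bounded, and so is oversubscription when $\alpha>1$. For every $0<\alpha<\infty$, we have $\mathcal E(\tau)\to0$ as $\tau\to\infty$. The topology may change in every slot, and a link may carry any number of nodes.
- *Hardness at Both Extremes.* Assume one-way functions exist. For $\alpha\in\{0,\infty\}$, we have $\mathcal E(\tau)\ge1/64$ for every $\tau$. This holds already for $\kappa=2$, route length 6 and oversubscription 8.
- *Online Tensor Prediction.* We extend efficient online matrix prediction [9] to rank-one tensors of every order $k$, with horizon $O(n^{k/2}\log n)$ at fixed accuracy. To our knowledge the odd orders are new. They are needed for (1).

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents the framework, Section 5 states the hardness results, and Section 6 concludes. The longer proofs are in the appendices.

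## 2 LITERATURE REVIEW

Table 1 compares the closest results.

**Table 1: Online allocation under adversarial losses**

| Work | Activity | Benchmark | Result |
|---|---|---|---|
| [1] | Always active | Fixed allocation | Efficient, sub-linear regret |
| [7] | i.i.d. | Fixed policy | Oracle-efficient, sub-linear regret |
| [5] | Arbitrary | Priority order | Sub-linear regret, exponential time |
| [8] | Arbitrary | Priority order | Efficient, growing approximation factor |
| This paper | Arbitrary | Fair weights | Efficient, any fixed additive loss |

### 2.1 Fairness in Online Allocation

Besides [1], several studies use the alpha-fair utility of cumulative rewards as the objective [3, 4]. In our problem the objective is a general convex loss, and fairness describes the schedulers.

### 2.2 Learning with Changing Availability

With linear losses, our one-link problem is a sleeping experts problem [5]. The efficient algorithms in Table 1 need random availability [7], or lose a factor that grows with the number of nodes or active nodes [8].

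Online matrix prediction [9] handles interactions between pairs of hidden variables. Flattening extends it to order $k$ with a horizon of roughly $n^{\lceil k/2\rceil}$. Daniely, Linial and Shalev-Shwartz [10] combined that approach with average-case hardness to trade data against computation.

The exponent $k/2$ is known for tensor completion from random entries [11] and for semirandom refutation [12]. Refutation in turn yields learning from i.i.d. data [13]. These results do not cover adversarial sequences.

### 2.3 Proposed Framework in This Paper

We approximate the fair allocation by a polynomial in the unknown weights and predict its monomials separately. Polynomial approximation is a standard route to agnostic learning [14].

Our predictor borrows Cauchy–Schwarz pairing and the heavy/light split from [11, 12], and trace-exponential potentials from [9, 15]. Our locality proof combines random splitting of links with the price iteration of [16], in the spirit of local algorithms [17]. We handle constraints as in [18]. The hardness proofs follow the general patterns of [10, 19].

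## 3 SYSTEM MODEL

### 3.1 Online Allocation Problem

There are $N$ nodes and a known number $T$ of slots. The *state* of slot $t$ specifies a nonempty active set $\mathcal S_t\subseteq[N]$, a feasible set $\mathcal X_t\subseteq\mathbb R_+^{\mathcal S_t}$ and a scale $A_t$. We write $x(I)=\sum_{i\in I}x_i$ and consider two settings.

- **One link.** Here $\mathcal X_t=\{x\ge0:x(\mathcal S_t)\le1\}$ and $A_t=1$.
- **Network.** A link is a set $I\subseteq\mathcal S_t$ with capacity $c_I>0$. Each node has peak rate 1 and belongs to at most $L$ links. Here $A_t=|\mathcal S_t|$ and
$$\mathcal X_t=\{x\in[0,1]^{\mathcal S_t}:x(I)\le c_I\text{ for every link }I\}.$$
The *oversubscription* is at most $\Gamma\ge1$ if $c_I\ge|I|/\Gamma$ for every link.

In each slot the operator sees the state and chooses $x_t\in\mathcal X_t$. It then suffers $f_t(x_t)$ and receives a subgradient $g_t$ at $x_t$. The states and losses form an arbitrary sequence fixed in advance.

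**Assumption 1.** *Each $f_t$ is convex, and $g_t\in[-1/A_t,0]^{\mathcal S_t}$.*

Thus more rate never hurts, and network losses are measured per active node. Within slot $t$ we use the norm $\|z\|=\|z\|_1/A_t$, so $|\langle g_t,z\rangle|\le\|z\|$.

### 3.2 Weighted Alpha-Fair Allocation

Let $u(x)=x^{1-\alpha}/(1-\alpha)$, with $u(x)=\ln x$ when $\alpha=1$. For $0\le\alpha<\infty$, define
$$\hat x_t(w)=\arg\max_{x\in\mathcal X_t}\sum_{i\in\mathcal S_t}w_iu(x_i).$$
Ties at $\alpha=0$ are broken by any fixed rule.

For $\alpha=\infty$, $\hat x_t(w)$ is the weighted max-min fair allocation. This is the unique feasible allocation in which each node is at its peak rate or has a *bottleneck*, meaning a saturated link on which its ratio $x_i/w_i$ is maximal [20]. It is the limit of the alpha-fair allocations with weights $w_i^\alpha$.

### 3.3 Problem Formulation

Fix a weight range $\kappa>1$.

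**Definition 1.** *The efficiency loss of an operator is*
$$Reg_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\inf_{w\in[1,\kappa]^N}\sum_{t=1}^Tf_t(\hat x_t(w)).$$
*Set $T=\lceil N^\tau\rceil$. Then $\mathcal E(\tau)$ is the infimum, over randomized polynomial-time operators, of $\limsup_{N\to\infty}\sup Reg_T/T$. The supremum is over all admissible sequences.*

The parameters $\alpha,\kappa,L,\Gamma,\tau$ and the target accuracy are constants. As is customary, we treat standard numerical subroutines (matrix exponentials, linear programs and smooth convex programs) as exact.

Our operators always play weighted alpha-fair allocations. Our lower bounds also cover operators that play arbitrary feasible allocations.

## 4 POLY-ALPHA-FAIR FRAMEWORK

Throughout this section, $0<\alpha<\infty$.

### 4.1 Core Idea

A fair allocation is close to a low-degree polynomial whose coefficients depend only on the state. For $\xi\in[-1,1]^n$ and $e\in[n]^k$, write $\xi^e=\xi_{e_1}\cdots\xi_{e_k}$.

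**Definition 2.** *A $(k,n,K,\epsilon)$-model consists of a state-independent encoding $w\mapsto\xi(w)\in[-1,1]^n$ and a polynomial-time, possibly randomized, procedure. Given a state, the procedure returns vectors $\phi_e\in\mathbb R^{\mathcal S_t}$, $e\in[n]^k$, with $\sum_e\|\phi_e\|\le K$. For every $w\in[1,\kappa]^N$, they satisfy*
$$\mathbb E\Big\|\sum_e\phi_e\,\xi(w)^e-\hat x_t(w)\Big\|\le\epsilon .$$

**Proposition 1.** *For every $k\ge2$, one link has a $(k,\,N+1,\,2k+1,\,2\rho^{k+1})$-model.*

*Proof.* We have $(1+\rho)/(1-\rho)=\kappa^{1/\alpha}$, so we can write
$$w_i^{1/\alpha}=\frac{1+\rho\xi_i}{1-\rho},\qquad\xi_i\in[-1,1].\tag{2}$$
Let $s=|\mathcal S_t|$, and let $\bar\xi$ be the mean of $\xi$ on $\mathcal S_t$. Fair rates are proportional to $w_i^{1/\alpha}$, so
$$\hat x_{t,i}(w)=\frac1s\Big[1+\frac{\rho(\xi_i-\bar\xi)}{1+\rho\bar\xi}\Big].$$
Replace $1/(1+\rho\bar\xi)$ by $\sum_{j=0}^{k-1}(-\rho\bar\xi)^j$. The result has degree at most $k$ and total coefficient norm at most $2k+1$. An extra coordinate equal to 1 pads every monomial to degree $k$.

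Since $|\xi_i-\bar\xi|\le1-\xi_i\bar\xi$, the error is at most
$$\rho^{k+1}\frac{1-\bar\xi^2}{1+\rho\bar\xi}\le2\rho^{k+1}.\qquad\square$$

Networks admit no such formula. Instead we show that, on average over the nodes, a fair rate can be estimated from a constant number of sampled weights. Appendix A proves the following consequence.

**Proposition 2.** *Fix $\alpha,\kappa,L$ and $\epsilon>0$. If $\alpha>1$, also fix an oversubscription bound $\Gamma$. There are constants $k\ge2$, $Q$ and $K$ such that these networks have a $(k,QN,K,\epsilon)$-model.*

### 4.2 Framework Design

*4.2.1 Monomial Prediction.* Consider a game of at most $T$ rounds. Before round $t$, a predictor commits to a function $p_t:[n]^k\to[-1,1]$. An adversary, who may know $p_t$, then picks an example $(e_t,\sigma_t)$ with $\sigma_t\in\{\pm1\}$. Put $\ell=\ln(8T^3)$.

**Theorem 1.** *For every $k\ge2$ and $\delta\in(0,1/2]$, a deterministic predictor guarantees*
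$$\max_{\xi\in[-1,1]^n}\sum_t\sigma_t\big(\xi^{e_t}-p_t(e_t)\big)\le16\Big(\delta T+\frac{n^{k/2}\ell}{\delta^2}\Big).$$
*Each value $p_t(e)$ is computable in time polynomial in $T$ and $k\log n$.*

The proof is in Appendix B.

*4.2.2 Fair Realization.* The predicted monomials need not come from any weight vector. We therefore project the predicted allocation onto a convex set $\mathcal Y_t$ that contains all benchmark allocations. We then convert the projection $y$ into weights.

On one link, take
$$\mathcal Y_t=\{y\ge0:\ y(\mathcal S_t)=1,\ y_i\le\kappa^{1/\alpha}y_j\text{ for all }i,j\}.$$
The weights $w_i=(y_i/\min_jy_j)^\alpha$ lie in $[1,\kappa]$ and produce exactly $y$.

On a network, take $\mathcal Y_t=\mathcal X_t$ and use the next lemma, proved in Appendix A.

**Lemma 1.** *Under the conditions of Proposition 2, with $\epsilon<1$, there is a constant $W$ with the following property. Given $y\in\mathcal X_t$, a convex program yields $w\in[1,W]^{\mathcal S_t}$ such that $\|(y-\hat x_t(w))^+\|\le2\epsilon$.*

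> **Algorithm 1: Poly-Alpha-Fair Framework**
>
> In each slot $t$:
> 1. Observe the state and generate the coefficients $\phi_e$.
> 2. Set $z_t=\sum_e\phi_e\,p(e)$, where $p$ is the predictor's current function.
> 3. Find a nearest point $y_t\in\mathcal Y_t$ to $z_t$ in the norm $\|\cdot\|$.
> 4. Convert $y_t$ into weights $w_t$, and play $x_t=\hat x_t(w_t)$.
> 5. Receive $g_t$. Let $h_t$ be a subgradient at $z_t$ of $F_t(z)=\langle g_t,z\rangle+\min_{y\in\mathcal Y_t}\|z-y\|$.
> 6. Draw at most one index, choosing $e$ with probability $|\langle h_t,\phi_e\rangle|/(2K)$. If an index is drawn, give the predictor the example $(e,-\operatorname{sign}\langle h_t,\phi_e\rangle)$.

The probabilities in Step 6 sum to at most one, because $|\langle h_t,z\rangle|\le2\|z\|$.

### 4.3 Performance Analysis

Fix benchmark weights $w$. Put $x_t^\star=\hat x_t(w)$ and $\Phi_t=\sum_e\phi_e\xi(w)^e$. Let $\epsilon'$ bound $\|(y_t-x_t)^+\|$, so $\epsilon'=0$ on one link and $\epsilon'=2\epsilon$ on networks.

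We have $\langle g_t,y_t\rangle\le F_t(z_t)$ and $F_t(x_t^\star)=\langle g_t,x_t^\star\rangle$. Convexity and Assumption 1 give
$$\begin{aligned}
f_t(x_t)-f_t(x_t^\star)&\le\epsilon'+\langle g_t,y_t-x_t^\star\rangle\\
&\le\epsilon'+\langle h_t,z_t-x_t^\star\rangle\\
&\le\epsilon'+2\|\Phi_t-x_t^\star\|+\langle h_t,z_t-\Phi_t\rangle .
\end{aligned}$$
By Step 6, the last term is $2K$ times the conditional expected increment of the predictor's regret against $\xi(w)$. Summing and applying Theorem 1 yields
$$Reg_T\le(2\epsilon+\epsilon')T+32K\Big(\delta T+\frac{n^{k/2}\ell}{\delta^2}\Big).\tag{3}$$

**Theorem 2.** *On one link, let $\tau>1$ and $2\tau\notin\mathbb Z$. Algorithm 1 runs in polynomial time, uses weights in $[1,\kappa]$, and shows that $\mathcal E(\tau)\le4\rho^{\lceil2\tau\rceil}$.*

*Proof.* Use Proposition 1 in (3), with $k=\lfloor2\tau\rfloor$ and $\delta=1/\ln N$. Since $k/2<\tau$, the second term is $o(T)$. $\square$

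**Theorem 3.** *Fix $0<\alpha<\infty$, $\kappa$, $L$ and $\epsilon>0$. If $\alpha>1$, also fix an oversubscription bound. There are constants $k,C,W$ such that Algorithm 1 runs in polynomial time, uses weights in $[1,W]$, and achieves*
$$Reg_T\le\epsilon T+CN^{k/2}\ln(2T)$$
*on every sequence of such networks. In particular, $\mathcal E(\tau)\to0$ as $\tau\to\infty$.*

*Proof.* We may assume $\epsilon<1$ and $K\ge1$. Apply Proposition 2 and Lemma 1 with accuracy $\epsilon/8$, and take $\delta=\epsilon/(64K)$ in (3). $\square$

## 5 HARDNESS RESULTS

### 5.1 One Link

We use a standard average-case assumption [21], which is supported by sum-of-squares lower bounds [22].

**Assumption 2 (sparse noisy parity).** *Fix $m\ge3$ and $\tau<m/2$. Draw $\lceil n^\tau\rceil$ independent uniform $m$-subsets $J_t\subseteq[n]$, with labels $b_t\in\{\pm1\}$. No randomized polynomial-time test distinguishes the following cases with advantage bounded away from zero.*

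- *Null: the labels are independent and uniform.*
- *Planted: $\xi\in\{\pm1\}^n$ is uniform, and each label equals $\prod_{i\in J_t}\xi_i$, flipped independently with probability $1/4$.*

**Theorem 4.** *Under Assumption 2, let $0<\alpha<\infty$, $\tau>1$, $2\tau\notin\mathbb Z$ and $m=\lceil2\tau\rceil$. On one link,*
$$\mathcal E(\tau)\ge\frac{(\rho/e)^m}{2(m+1)}.$$
*This holds even for linear losses and $m+1$ active nodes per slot.*

**Remark 1.** Fix $\kappa$ and $\tau$, and let $\alpha\ge1$. Under Assumption 2, Theorems 2 and 4 give $\mathcal E(\tau)=\Theta(\alpha^{-\lceil2\tau\rceil})$. Each extra factor $\sqrt N$ in the horizon thus gains one power of $\alpha$.

This loss is purely computational. Exponential weights over a grid of mesh $1/T$ in $\xi$ has regret $O(\sqrt{NT\ln T})=o(T)$, but takes exponential time.

### 5.2 Networks

**Theorem 5.** *Assume one-way functions exist. Let $\alpha\in\{0,\infty\}$, $\kappa\ge2$, $L\ge6$ and $\Gamma\ge8$. Then $\mathcal E(\tau)\ge1/64$ for every $\tau>0$. This holds even for linear losses on a fixed network whose nodes only switch on and off.*

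Both theorems are proved in Appendix C.

**Remark 2.** Assume one-way functions, and fix finite $\kappa\ge2$, $L\ge6$ and $\Gamma\ge8$. By Theorems 3 and 5, $\mathcal E(\tau)\to0$ if and only if $0<\alpha<\infty$.

## 6 CONCLUSION AND FUTURE WORK

For work-conserving schedulers, the fairness level governs how much efficiency can be learned in polynomial time. Under Assumption 2, we determined this dependence on one link up to a factor depending only on $\tau$. Under one-way functions, we separated every finite positive level from max-weight and max-min allocation on networks with bounded route length and oversubscription.

The exponent in Theorem 3 is very large, so that theorem establishes tractability without giving a practical method. Its optimal exponent remains open. So do unbounded route lengths and the long-term minimum guarantees of [1].

## APPENDIX A: FAIR ALLOCATIONS ON NETWORKS

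We drop the slot index and write $s=|\mathcal S|$.

### A.1 Proof of Proposition 2

Let $x^\star=\hat x(w)$. The integers $J,q,R$ are chosen in Step 4. Steps 1 and 2 do not depend on $w$.

**Step 1: Remove thin links.** Call a link *thin* if $c_I<|I|/\Gamma$, and let $\zeta$ be the total capacity of the thin links. For $\alpha>1$ we use the given $\Gamma$, so $\zeta=0$.

For $\alpha\le1$, let $\zeta_j$ be the value of $\zeta$ at $\Gamma=2^j$. Then
$$\sum_{j=1}^J2^j\zeta_j\le\sum_Ic_I\sum_{j\ge1:\ 2^j<|I|/c_I}2^j\le2\sum_I|I|\le2Ls .$$
Choose $\Gamma=2^j$ with $j\le J$ and $\Gamma\zeta\le2Ls/J$.

Put $\Lambda=\kappa\Gamma^\alpha$. In both cases,
$$\zeta\le Ls/J,\qquad\Lambda\zeta\le2\kappa Ls/J.\tag{4}$$
Let $Z$ be the set of nodes on thin links. Then $x^\star(Z)\le\zeta$, and we estimate their rates by zero. Keep the nonempty sets $I'=I\setminus Z$, all of which come from links that are not thin.

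**Step 2: Split large links.** If $|I'|\ge2q$, partition $I'$ uniformly at random into groups of prescribed sizes in $[q,2q)$. Otherwise treat $I'$ as a single group. Give each group $B$ the capacity $c_B=c_I|B|/|I'|$.

An unsplit group satisfies $x^\star(B)\le c_B$. For a random group, $x^\star(B)$ has mean at most $c_B$ and variance at most $|B|/4$. Hence
$$\mathbb E\sum_B(x^\star(B)-c_B)^+\le\frac{Ls}{2\sqrt q}.\tag{5}$$

**Step 3: Iterate prices.** For $i\notin Z$, put
$$\pi_i=\sum_{B\ni i}\lambda_B,\qquad x_i(\lambda)=\min\{1,(w_i/\pi_i)^{1/\alpha}\},$$
with $x_i(\lambda)=1$ if $\pi_i=0$. Starting from $\lambda=0$, perform $R$ simultaneous updates
$$\lambda_B\leftarrow\operatorname{clip}_{[0,\Lambda]}\Big(\lambda_B+\frac{\alpha}{L|B|}\Big(\sum_{i\in B}x_i(\lambda)-c_B\Big)\Big).\tag{6}$$
Call the result $\lambda^R$. Our estimate outside $Z$ is $\tilde x=x(\lambda^R)$.

**Step 4: Bound the error.** Let $U(x)=\sum_{i\notin Z}w_iu(x_i)$, and define
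$$D(\lambda)=\max_{0<x\le1}\Big[U(x)-\sum_B\lambda_B(x(B)-c_B)\Big].$$
The maximizer is $x(\lambda)$.

Each $x_i$ is $(1/\alpha)$-Lipschitz in $\pi_i$. Also, $\sum_i(\Delta\pi_i)^2\le L\sum_B|B|(\Delta\lambda_B)^2$. So $D$ is convex and $(L/\alpha)$-smooth in the norm $(\sum_B|B|\lambda_B^2)^{1/2}$, and (6) is projected gradient descent in that norm.

For a $\beta$-smooth convex function, $R$ projected steps of size $1/\beta$ leave an error of at most $\beta\,\mathrm{diam}^2/(2R)$ [23]. The price box has squared diameter at most $\Lambda^2Ls$. Therefore
$$D(\lambda^R)\le\min_{0\le\lambda\le\Lambda}D(\lambda)+\frac{L^2\Lambda^2s}{2\alpha R}.\tag{7}$$

Let $\lambda_I^\star$ be the KKT link prices of $x^\star$ in the original network. A non-thin link with a positive price is saturated, so one of its nodes has $x_i^\star\ge1/\Gamma$. This gives $\lambda_I^\star\le w_i(x_i^\star)^{-\alpha}\le\Lambda$.

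Give every group the price of its original link. Then $x(\lambda)=x^\star$ outside $Z$, and complementary slackness yields
$$\min_{0\le\lambda\le\Lambda}D(\lambda)\le U(x^\star)+\sum_{I:\,I'\ne\emptyset}\lambda_I^\star\,x^\star(I\cap Z)\le U(x^\star)+\Lambda L\zeta.\tag{8}$$

Finally, $U$ is $\alpha$-strongly concave on the unit box. With the Euclidean norm taken outside $Z$,
$$D(\lambda^R)\ge U(x^\star)-\Lambda\sum_B(x^\star(B)-c_B)^++\frac\alpha2\|\tilde x-x^\star\|_2^2.\tag{9}$$
Combining (4), (5) and (7)–(9) with Cauchy–Schwarz gives
$$\mathbb E\|\tilde x-x^\star\|\le\frac LJ+\Big(\frac{4\kappa L^2}{\alpha J}+\frac{L^2\Lambda^2}{\alpha^2R}+\frac{\Lambda L}{\alpha\sqrt q}\Big)^{1/2}.$$
Choose $J$ first, which bounds $\Lambda$ by a constant. Then choose $R$ and $q$. This makes the right side at most $\epsilon/2$.

**Step 5: Form the polynomial.** Each $\tilde x_i$ depends only on the weights within $R$ hops of $i$ in the split network. There are at most $k=(2qL)^R$ of them.

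The rate $x_i(\lambda)$ is also $(1/\alpha)$-Lipschitz in $w_i$. Suppose every weight changes by at most $\eta$. Induction on (6) shows that after $r$ updates, every price has changed by at most $(2^r-1)\eta/L$. Thus $\tilde x_i$ changes by at most $2^R\eta/\alpha$. Rounding the weights to a grid of constant size $Q$ therefore costs at most $\epsilon/2$.

Let $\xi_{j,\omega}(w)$ be 1 if $w_j$ rounds to the grid point $\omega$, and 0 otherwise. The rounded estimate of $\tilde x_i$ is a sum of at most $Q^k$ products of these indicators, with coefficients in $[0,1]$. Repeating a factor pads each product to degree $k$. This gives the model, with $K=Q^k$. $\square$

### A.2 Proof of Lemma 1

The vector $r_i=\min\{1,\min_{I\ni i}c_I/|I|\}$ is positive and feasible. Set $y'=(1-\epsilon)y+\epsilon r$. Choose $w\in[1,W]^{\mathcal S}$ to minimize the convex function
$$\max_{x\in\mathcal X}\sum_iw_i\big(u(x_i)-u(y_i')\big).$$
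Write $x=\hat x(w)$. The maximizer is unique, so the partial derivatives are $u(x_i)-u(y_i')$. Hence $x_i<y_i'$ forces $w_i=W$, and $x_i>y_i'$ forces $w_i=1$.

Optimality of $x$ gives $\sum_iw_ix_i^{-\alpha}(y_i'-x_i)\le0$. Since $x_i\le1$, it follows that
$$W\sum_i(y_i'-x_i)^+\le\sum_{i:\,x_i>y_i'}x_i^{1-\alpha}.$$
Each term on the right is at most $1$ if $\alpha\le1$, and at most $(\Gamma/\epsilon)^{\alpha-1}$ if $\alpha>1$. Let $W$ be this bound divided by $\epsilon$. Then $\|(y'-x)^+\|\le\epsilon$. We also have $\|(y-y')^+\|\le\epsilon$, which completes the proof. $\square$

## APPENDIX B: ONLINE TENSOR PREDICTION

### B.1 A Matrix Bettor

Fix $\delta\in(0,1/2]$ and an integer $C\ge1$. In each round, a bettor receives a list $E_t$ of triples $(a,b,\gamma)$. Here $a$ is a row name, $b$ is a column name and $|\gamma|\le1$. No row name or column name occurs more than $C$ times in one list.

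The bettor announces a stake $\beta_t\in\mathbb R$ and then sees $r_t\in[-1,1]$. Its wealth is $V=1+\sum_tr_t\beta_t$.

**Lemma 2.** *Suppose the lists contain in total at most $P\le T^2$ triples, at most $R$ row names and at most $R$ column names. A polynomial-time bettor keeps $V>0$. If its final wealth is at most $4T$, then for all numbers $u_a,v_b\in[-1,1]$,*
$$\sum_tr_t\sum_{(a,b,\gamma)\in E_t}\gamma u_av_b\le2\delta P+\frac{4CR\ell}{\delta}.$$

*Proof.* Let $\Delta=\lceil C\ell/\delta^2\rceil$. Replace a name by a fresh copy after every $\Delta$ of its occurrences. The number of copies used is at most $2(R+P/\Delta)$, and also at most $2T^2$. Assign them distinct coordinates of $\mathbb R^{2T^2}$ as they appear.

Form a symmetric matrix $M_t$ by adding, for each triple, $\gamma$ to the two entries that join its row copy and column copy. Its operator norm is at most $C$. By Cauchy–Schwarz, $M_t^2\preceq CD_t$, where the diagonal matrix $D_t$ counts the occurrences of each copy in $E_t$. Consequently $\sum_tM_t^2\preceq C\Delta\,\mathrm{Id}$.

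Put $\eta=\delta/C$ and $Z_t=\eta r_tM_t$, and define
$$H_t=\sum_{j\le t}(Z_j-Z_j^2),\qquad\beta_t=\frac{\eta\operatorname{tr}(e^{H_{t-1}}M_t)}{2T^2}.$$
We use two facts. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Also, $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Together they give
$$\operatorname{tr}e^{H_t}\le\operatorname{tr}e^{H_{t-1}}+2T^2r_t\beta_t .$$
For the final matrix $H$, this shows $V\ge\operatorname{tr}e^H/(2T^2)>0$.

If $V\le4T$, then $H\preceq\ell\,\mathrm{Id}$. Hence
$$\sum_tr_tM_t\preceq(\ell/\eta+\eta C\Delta)\,\mathrm{Id}\preceq2\delta\Delta\,\mathrm{Id}.$$
Evaluate this quadratic form on the vector that equals $u_a$ on the copies of $a$, equals $v_b$ on the copies of $b$, and is zero elsewhere. The value is twice the sum in the lemma. That sum is therefore at most $2\delta\Delta(R+P/\Delta)$. The claim follows from $\Delta\le2C\ell/\delta^2$. $\square$

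### B.2 Proof of Theorem 1

We use at most three bettors. The history and the index $e$ determine which bettor acts and which list it receives. Let $p_t(e)$ be the stake it would announce, clipped to $[-1,1]$.

Let $\beta_t$ be the stake for the actual index $e_t$. Return $r_t=\sigma_t$ to the acting bettor if $\sigma_t\beta_t<1$, and $r_t=0$ otherwise. In both cases,
$$\sigma_t(\xi^{e_t}-p_t(e_t))\le r_t(\xi^{e_t}-\beta_t).$$
If some final wealth exceeds $4T$, then $\sum_tr_t\beta_t>4T-3\ge T$, and the regret is negative. Otherwise Lemma 2 applies to every bettor, and the regret is at most
$$3+\sum_tr_t\xi^{e_t}.\tag{10}$$

**Even $k$.** Write $e=(a,b)$ with $a,b\in[n]^{k/2}$. Use one bettor with $C=1$ and the single triple $(a,b,1)$. Taking $u_a=\xi^a$ and $v_b=\xi^b$ bounds (10) by $3+2\delta T+4n^{k/2}\ell/\delta$, which suffices.

**Odd $k$.** Write $e=(i,a,b)$, where $i\in[n]$ and $a,b$ each take $M=n^{(k-1)/2}$ values. Put $C=\lceil\ell/\delta^2\rceil$. Each round has one of three types, and each type has its own bettor.

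*Type 1: the pair $(i,a)$ occurred in at least $C$ earlier rounds.* Send the single triple $((i,a),b,1)$. At most $T/C$ row names and $M$ column names arise. By Lemma 2 with multiplicity 1, these rounds contribute at most
$$2\delta T+4(T/C+M)\ell/\delta\le6\delta T+4M\ell/\delta .$$

*Type 2: not type 1, but $(i,b)$ occurred in at least $C$ earlier rounds.* Send $((i,b),a,1)$. The same bound holds.

*Type 3: all other rounds.* For each $i$, cut its type 3 rounds into consecutive blocks of length $\lceil T/n\rceil$, the last possibly shorter. There are at most $2n$ blocks. In round $t$, send the triples
$$\big((a_j,a_t),\,(b_j,b_t),\,r_j\big)\quad\text{for all earlier rounds }j\text{ in the same block}.$$
This list is known before $\sigma_t$ is revealed.

Each pair $(i,a)$ or $(i,b)$ appears in at most $C$ type 3 rounds, so each name occurs at most $C$ times per list. We may take $P=T^2/n$ and $R=M^2$. Run this bettor with $\delta^2$ in place of $\delta$.

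Let $\Sigma$ be the type 3 contribution to (10). The factor $\xi_i$ is constant within each block. Cauchy–Schwarz, followed by Lemma 2, gives
$$\begin{aligned}
\Sigma^2&\le2n\sum_{\text{blocks}}\Big(\sum_{t\in\text{block}}r_t\xi^{a_t}\xi^{b_t}\Big)^2\\
&\le2nT+4n\sum_{\substack{j<t\\\text{same block}}}r_tr_j\,(\xi^{a_j}\xi^{a_t})(\xi^{b_j}\xi^{b_t})\\
&\le2nT+8\delta^2T^2+32n^k\ell^2/\delta^4 .
\end{aligned}$$
The last line uses $C\le2\ell/\delta^2$ and $nM^2=n^k$.

Since $\sqrt{2nT}\le\delta T+n/\delta$, we obtain $\Sigma\le4\delta T+7n^{k/2}\ell/\delta^2$. Adding the three contributions in (10) proves the theorem. $\square$

## APPENDIX C: LOWER BOUNDS

We describe linear gains. The losses are their negatives.

### C.1 Proof of Theorem 4

Take samples $(J_t,b_t)$ on $n=N-1$ variables. Since $2\tau<m$, Assumption 2 covers $T=\lceil N^\tau\rceil$ samples.

Set $\mathcal S_t=J_t\cup\{N\}$ and $\sigma_t=(-1)^mb_t$. The gain is $x_N$ if $\sigma_t=1$, and $x(J_t)$ otherwise. In the null case, every operator has expected gain at most $1/2$ per slot.

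In the planted case, choose benchmark weights by (2), using the planted $\xi$ and $\xi_N=0$. Node $N$ then receives $\psi(\sum_{i\in J_t}\xi_i)$, where $\psi(z)=1/(m+1+\rho z)$. The benchmark's gain is $1/2+\sigma_t(x_N-1/2)$. Its expectation is $1/2+\gamma/2$, where
$$\gamma=(-1)^m\,\mathbb E\big[\xi_1\cdots\xi_m\,\psi(\xi_1+\dots+\xi_m)\big].$$

For a uniform sign $\xi$ and a uniform $U\in[-1,1]$, we have $\mathbb E[\xi h(\xi)]=\mathbb E\,h'(U)$. Apply this identity in each coordinate, and then Jensen's inequality:
$$\gamma=m!\,\rho^m\,\mathbb E\Big(m+1+\rho\sum_iU_i\Big)^{-m-1}\ge\frac{m!\,\rho^m}{(m+1)^{m+1}}\ge\frac{(\rho/e)^m}{m+1}.$$

Suppose some operator has limiting per-slot regret below $\gamma/2$. Run it on the samples, and accept with probability equal to its average gain. This test has advantage bounded away from zero, contradicting Assumption 2. $\square$

### C.2 Proof of Theorem 5

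One-way functions yield a pseudorandom function $F(\text{key},\text{data})\in\{0,1\}$ with uniform polynomial-size circuits [24, 25]. For a random key, its values on polynomially many random data strings cannot be distinguished in polynomial time from independent uniform bits.

We may take the circuit to consist only of NOR gates, or only of NAND gates, with fan-in and fan-out at most two. Number its wires (inputs and gates) in topological order.

For each value of $\alpha$, we build a network with the following properties.

- The key determines the benchmark weights, which lie in $[1,2]$. The data determine the active set.
- There are $R\ge N/4$ disjoint *test pairs* $(o^0,o^1)$ of always-active nodes. Each pair shares a link of capacity 1, which the benchmark saturates.
- The benchmark rate of $o^b$ depends only on the value of $F$. It is larger by $\theta\ge1/8$ when $F=b$ than when $F\ne b$.

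These properties imply the theorem. Draw a random key, and fresh random data in each slot. Let $b_t$ be the value of $F$, and define the gain as $N^{-1}\sum_{\text{pairs}}x_{o^{b_t}}$.

With truly random labels, an operator's expected gain per slot is at most $R/(2N)$. By pseudorandomness, its expected average gain with the actual labels is at most $R/(2N)+o(1)$. The bit $F$ is nearly unbiased, so the benchmark gains $R(1+\theta)/(2N)-o(1)$. The difference is at least $1/64-o(1)$.

**Construction for $\alpha=0$.** This adapts the classical encoding of a NOR circuit as a lexicographically first independent set. Take a NOR circuit with $R$ wires, and append a chain of $R$ negations to its output.

For each wire $j$, create nodes $a_j,\bar a_j$ that share a link of capacity 1. For each gate $j$ with input $i$, add the link $\{a_i,a_j\}$ of capacity 1. Then $N=4R$, and routes have length at most five. For a data wire, $a_j$ is active exactly when its bit is 1. All other nodes are always active.

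Give $\bar a_j$ weight $3/2$, and give $a_j$ weight $3/2+\mu_j$. Here $\mu_j=-3^{-j}$ for key wires with bit 0, and $\mu_j=3^{-j}$ otherwise. At an optimum $x_{\bar a_j}=1-x_{a_j}$, so the allocation maximizes $\sum_j\mu_jx_{a_j}$.

We claim that $x_{a_j}$ equals the value of wire $j$. Suppose $j$ is the first wire where this fails.

- Suppose its value is 0. A data node would be inactive, and a gate node would be blocked by an input of rate 1. So $j$ is a key wire, and lowering $x_{a_j}$ improves the objective.
- Suppose its value is 1. Its inputs, if any, have rate 0. Raise $x_{a_j}$ by $\eta=1-x_{a_j}>0$. Set its at most two successors, whose rates are at most $\eta$, to zero. The objective improves by at least $\eta(3^{-j}-2\cdot3^{-j-1})>0$.

Both cases contradict optimality. The pairs on the appended chain are test pairs with $\theta=1$.

**Construction for $\alpha=\infty$.** Take a NAND circuit, and attach two negation gates to its output. Suppose it now has $s$ wires. Put
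$$H=\lceil\log_2s\rceil,\qquad\nu=2^{-H}/8,\qquad r_j=1/8+j\nu\le1/4 .$$
Wire $j$ has a node $a_j$ whose intended rate is $r_j+\nu b_j$, where $b_j$ is the wire's value. Weights are 1 unless stated otherwise. We check that the intended rates are feasible and that every node has a bottleneck.

- *Key wire.* Node $a_j$ shares a link of capacity $2r_j+\nu$ with a partner. Give weight $1+\nu/r_j$ to $a_j$ if $b_j=1$, and to the partner otherwise. Both ratios $x/w$ then equal $r_j$, so this link is their bottleneck.
- *Data wire.* Node $a_j$ has a private link of capacity $r_j+\nu$. It also shares a link of capacity $2r_j$ with a partner, which is active exactly when $b_j=0$. The shared link is the bottleneck when $b_j=0$, and the private link is the bottleneck when $b_j=1$.
- *Gate.* Node $a_j$ has a private link of capacity $r_j+\nu$. It also shares one link with all its inputs $a_i$, of capacity $r_j+\sum_i(r_i+\nu)$. If all inputs are 1, the shared link is saturated, and it is a bottleneck because $r_j\ge r_i+\nu$. Otherwise the shared link is feasible, and the private link is the bottleneck.

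We now amplify the output. Level 0 consists of the two final negation gates, with base rates $r_{s-1}$ and $r_s$. For $1\le h\le H$, level $h$ has $2^{h+1}$ nodes with base rate $1/4+2^h\nu$. All nodes of level $h$ carry a common bit $b$, and their rates exceed their base rates by $2^h\nu b$.

To build level $h+1$, pair up the nodes of level $h$ and give each pair four children. Each child shares a separate link with its two parents. The capacity of this link is the sum of the three base rates plus $2^{h+1}\nu$. The link is saturated when the child carries the bit $1-b$. The child's rate is at least $1/4+2^{h+1}\nu$, which is at least each parent's rate, so the link is its bottleneck.

Nodes of level $H$ have rate $3/8$ or $1/2$. Give each of them a partner on a link of capacity 1. The partner's rate is $5/8$ or $1/2$, so this link is its bottleneck. These are $R=2^{H+1}$ test pairs with $\theta=1/8$.

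Finally, $N\le2s+2^{H+2}+2^{H+1}\le4R$. Routes have length at most six, and every link has capacity at least $1/8$ per node. $\square$

## REFERENCES

[1] Z. Wang, J. Ye, D. Lin, and J. C. S. Lui. Achieving efficiency via fairness in online resource allocation. *ACM MobiHoc*, 2022.

[2] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 2000.

[3] T. Si Salem, G. Iosifidis, and G. Neglia. Enabling long-term fairness in dynamic resource allocation. *ACM POMACS*, 2022.

[4] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, and M. Hajiesmaili. No-regret algorithms for fair resource allocation. *NeurIPS*, 2023.

[5] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.

[6] V. Kanade and T. Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 2014.

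[7] G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. *NeurIPS*, 2014.

[8] E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. *ALT*, 2021.

[9] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[10] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

[11] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[12] J. Abascal, V. Guruswami, and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. *SODA*, 2021.

[13] P. K. Kothari and R. Livni. Improper learning by refuting. *ITCS*, 2018.

[14] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

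[15] D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

[16] S. H. Low and D. E. Lapsley. Optimization flow control, I: Basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, 1999.

[17] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.

[18] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[19] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.

[20] D. Bertsekas and R. Gallager. *Data Networks*, 2nd edition. Prentice Hall, 1992.

[21] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[22] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

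[23] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

[24] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[25] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.
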